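\documentclass[journal, a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{A Trace Argument for the Optimal Condition Number of Symmetric Rank-$1$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric rank-$1$ regularization (SR-$1$R) prepares a positive definite matrix for iterative inversion by subtracting a Hermitian rank-$1$ term. For a matrix of size $N\geq3$ with eigenvalues $\lambda_0\geq\dots\geq\lambda_{N-1}>0$, the best condition number obtainable in this way is known to be $\lambda_1/\lambda_{N-2}$. This paper gives a short proof that uses only the spectral theorem and solves no characteristic equation. The rank-$1$ term is given the weight $\lambda_0+\lambda_{N-1}$, which cancels the trace on the plane of the two extreme eigenvectors. The regularized matrix then stretches all vectors of that plane equally, and the factor can be read off from a vector on which the rank-$1$ term vanishes. The same argument yields an exact optimality test for real combinations of the two extreme eigenvectors, which corrects two parameter conditions of Wang, Ma, and Tafazolli.
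\end{abstract}

\section{Introduction}\label{secI}

\IEEEPARstart{L}{inear} precoding in multiple-input multiple-output (MIMO) systems needs the inverse of a positive definite matrix $\mA\in\mathbb{C}^{N\times N}$, and iterative inversion slows down as the condition number $\kappa(\mA)$ grows. In the symmetric rank-$1$ regularization (SR-$1$R) of Wang, Ma, and Tafazolli \cite{WMT}, the iteration is applied instead to
\begin{equation}\label{eqR}
\mR\triangleq\mA-\xi\vb\vb^H,\quad \xi\in\mathbb{R},~\vb\in\mathbb{C}^N,~\|\vb\|=1.
\end{equation}
The Sherman-Morrison formula \cite{Hager} then converts $\mR^{-1}$ into $\mA^{-1}$. Let $\lambda_0\geq\dots\geq\lambda_{N-1}>0$ be the eigenvalues of $\mA$, with $N\geq3$. The main theoretical result of \cite{WMT} is
\begin{equation}\label{eqMain}
\min_{\xi,\vb}\kappa(\mR)=\frac{\lambda_1}{\lambda_{N-2}}.
\end{equation}

The work in proving \eqref{eqMain} lies in bringing two singular values into $[\lambda_{N-2},\lambda_1]$ with a single rank-$1$ term. The idea of this paper is to make these two singular values equal. A Hermitian $2\times2$ matrix with zero trace is a multiple of a reflection, and the trace depends on $\xi$ alone. Once $\xi$ is fixed accordingly, only one number remains to be placed, and its square is a weighted average of $\lambda_0^2$ and $\lambda_{N-1}^2$.

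The value \eqref{eqMain} is not new (see Section~\ref{secIIb}). The contributions are the following.

\subsubsection{Short proofs of feasibility and optimality}
Section~\ref{secIIIb} proves \eqref{eqMain} for every positive definite $\mA$ with $N\geq3$, repeated eigenvalues included. That proof needs only observation \eqref{eqKey} and can be read on its own. Section~\ref{secIIIa} gives a short proof of the feasibility theorem \cite[Theorem~1]{WMT}, which concerns an arbitrary $\vb$. The strict inequalities in that theorem fail in degenerate cases such as $\mA=\mI$, and the proof covers all cases in which they can hold.

\subsubsection{Exact parameter selection}
Section~\ref{secIV} expresses an optimal $(\xi,\vb)$ through the trace and the two extreme eigenpairs of $\mA$. It also replaces the conditions of \cite[Theorems~2 and~3]{WMT}, which are respectively insufficient and approximate, by necessary and sufficient ones.

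\section{Matrix Model, Prior Art, and Problem Analysis}\label{secII}

\subsection{Matrix Model}
Throughout, $N\geq3$ and $\mA$ is Hermitian positive definite, for example the Gram matrix $\mathbf{H}\mathbf{H}^H$ of a channel $\mathbf{H}$ with full row rank. Fix orthonormal eigenvectors $\vu_0,\dots,\vu_{N-1}$ with $\mA\vu_n=\lambda_n\vu_n$. The eigenvalues of $\mR$ are $\theta_0\geq\dots\geq\theta_{N-1}$, and its singular values are their moduli. Its condition number is
\begin{equation}\label{eqKappa}
\kappa(\mR)\triangleq\frac{\max_{\|\vx\|=1}\|\mR\vx\|}{\min_{\|\vx\|=1}\|\mR\vx\|}
=\frac{\max_n|\theta_n|}{\min_n|\theta_n|},
\end{equation}
with $\kappa(\mR)=\infty$ when $\mR$ is singular. A \emph{plane} is a two-dimensional complex subspace. The restriction $N\geq3$ is implicit in \eqref{eqMain}, whose right-hand side can be smaller than $1$ when $N=2$.

\subsection{Prior Art Analysis}\label{secIIb}
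Earlier work falls into two groups: {\em a)} the analysis of SR-$1$R itself, and {\em b)} low-rank modification in numerical linear algebra.

\subsubsection{Analysis of SR-$1$R}
In \cite{WMT}, feasibility is proved by expanding the characteristic polynomial of $\mR$ in elementary symmetric functions and following its smallest root as $\xi$ grows. The lower bound in \eqref{eqMain} comes from a cited interlacing theorem. For attainment, $\vb$ is placed in $\Span(\vu_0,\vu_{N-1})$, and the resulting quadratic equation is studied through inequalities and approximations. The choice of this plane, and the idea of letting one eigenvalue become negative, are both taken over here.

\subsubsection{Low-rank modification}
Thompson \cite{Thompson} and Chu and Chu \cite{Chu} characterized the singular values that an update of bounded rank can produce. Minimization of the condition number by such updates was studied by Greif and Varah \cite{GV} and by X.~Wang \cite{XWang} (see also \cite{Pan}). The optimal value and its rank-$K$ analogue belong to this literature.

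The shortest earlier proof known to me is X.~Wang's.\footnote{The account of \cite{XWang,Pan} is from memory, and I have checked only the abstract and opening of \cite{GV}. I therefore cannot exclude that the equal-singular-value case is remarked on in those papers.} It combines interlacing with an inverse problem of size two. Given $a_1\geq s_1\geq s_2\geq a_2>0$, one seeks a real vector $\mathbf{v}$ such that $\mathrm{diag}(a_1,a_2)-\mathbf{v}\mathbf{v}^T$ has singular values $s_1,s_2$. Matching the trace and determinant to the eigenvalues $s_1,-s_2$ gives two equations, whose solution for $a_1>a_2$ is
\begin{equation}\label{eqOld}
\begin{aligned}
v_1^2&=\frac{(a_1-s_1)(a_1+s_2)}{a_1-a_2},\\
v_2^2&=\frac{(s_1-a_2)(a_2+s_2)}{a_1-a_2}.
\end{aligned}
\end{equation}
One then checks that both expressions are nonnegative, and treats $a_1=a_2$ separately.

\subsection{Problem Analysis}
Both routes control two eigenvalues individually, which is more than \eqref{eqMain} requires. The minimizers below are the members of the family \eqref{eqOld} with $s_1=s_2$. The simplification is that these members can be found and verified without the inverse problem. The determinant, the pair of equations, the sign check, and the separate degenerate case are replaced by the evaluation of one norm. The lower bound uses the standard dimension count behind interlacing, and no novelty is claimed for that half.

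\section{SR-$1$R: Short Proofs of Feasibility and Optimality}\label{secIII}
One observation serves both subsections. For every $(\xi,\vb)$,
\begin{equation}\label{eqKey}
\mR\vx=\mA\vx\quad\text{whenever }\vb^H\vx=0.
\end{equation}
Every plane contains a unit vector with $\vb^H\vx=0$, since this is one homogeneous linear equation in two unknowns.

\subsection{Feasibility for an Arbitrary Direction}\label{secIIIa}
This subsection alone uses Weyl's inequality \cite[Sec.~4.3]{HJ}: subtracting a positive semi-definite matrix from a Hermitian matrix lowers each ordered eigenvalue by an amount between $0$ and the spectral norm of the subtracted matrix. For fixed $\vb$, each $\theta_n$ is therefore continuous and non-increasing in $\xi$.

\begin{thm}\label{thm1}
For every unit vector $\vb$ there is a $\xi^\star\in(0,2\lambda_0]$ at which
\begin{equation}\label{eqMid}
-\theta_{N-1}=\frac{\theta_0+\theta_{N-2}}{2},\quad
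\kappa(\mR)=\frac{\theta_0}{\theta_{N-2}}\leq\kappa(\mA).
\end{equation}
If $\lambda_1>\lambda_{N-2}$, then at $\xi^\star$ also
\begin{equation}\label{eqStrict}
-\theta_0<\theta_{N-1}<-\theta_{N-2}.
\end{equation}
In general, \eqref{eqStrict} holds at $\xi^\star$ unless it holds for no $\xi$ at all.
\end{thm}

\begin{IEEEproof}
For $\xi\geq0$,
\begin{equation}\label{eqInt}
\lambda_1\leq\theta_0\leq\lambda_0,\qquad
\lambda_{N-1}\leq\theta_{N-2}\leq\lambda_{N-2}.
\end{equation}
The upper bounds follow from monotonicity. For the lower bounds, take a unit $\vx\perp\vb$, so that $\vx^H\mR\vx=\vx^H\mA\vx$ by \eqref{eqKey}. If $\vx$ is chosen in $\Span(\vu_0,\vu_1)$, this number is at least $\lambda_1$ and at most $\theta_0$. If $\vx$ is chosen in the plane of the last two eigenvectors of $\mR$, it is at least $\lambda_{N-1}$ and at most $\theta_{N-2}$.

The sum $\theta_0+\theta_{N-2}+2\theta_{N-1}$ is positive at $\xi=0$. It is non-positive at $\xi=2\lambda_0$, where $\theta_{N-1}\leq\vb^H\mR\vb\leq-\lambda_0$. Hence it vanishes at some $\xi^\star\in(0,2\lambda_0]$. There $|\theta_{N-1}|$ is the midpoint of the positive numbers $\theta_{N-2}$ and $\theta_0$, which with \eqref{eqInt} gives \eqref{eqMid}. It also gives \eqref{eqStrict} if $\theta_0>\theta_{N-2}$, and \eqref{eqInt} guarantees this when $\lambda_1>\lambda_{N-2}$.

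If instead $\theta_0=\theta_{N-2}$ at $\xi^\star$, the non-increasing functions $\theta_0+\theta_{N-1}$ and $\theta_{N-2}+\theta_{N-1}$ both vanish there. The left inequality in \eqref{eqStrict} then requires $\xi<\xi^\star$ and the right one requires $\xi>\xi^\star$, so no $\xi$ satisfies both.
\end{IEEEproof}

\subsection{Optimality by Cancelling the Trace}\label{secIIIb}
As in \cite{WMT}, the minimizer will have the form
\begin{equation}\label{eqb}
\vb=\alpha\vu_0+\beta\vu_{N-1},\quad \alpha,\beta\geq0,~\alpha^2+\beta^2=1.
\end{equation}

\begin{thm}[Main result]\label{thm2}
For every positive definite $\mA$ of size $N\geq3$, the minimum of $\kappa(\mR)$ over all real $\xi$ and all unit vectors $\vb\in\mathbb{C}^N$ is $\lambda_1/\lambda_{N-2}$. It is attained with $\xi=\lambda_0+\lambda_{N-1}$ and a vector of the form \eqref{eqb}.
\end{thm}

\begin{IEEEproof}
\emph{Lower bound.} Let $(\xi,\vb)$ be arbitrary. By \eqref{eqKey}, some unit $\vx\in\Span(\vu_0,\vu_1)$ has $\|\mR\vx\|=\|\mA\vx\|\geq\lambda_1$, and some unit $\vx'\in\Span(\vu_{N-2},\vu_{N-1})$ has $\|\mR\vx'\|=\|\mA\vx'\|\leq\lambda_{N-2}$. Thus $\kappa(\mR)\geq\lambda_1/\lambda_{N-2}$.

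\emph{Attainment.} Take $\xi=\lambda_0+\lambda_{N-1}$ and $\vb$ as in \eqref{eqb}. Then $\mR$ keeps the eigenpairs $(\lambda_n,\vu_n)$ for $1\leq n\leq N-2$, and it maps the plane $\Span(\vu_0,\vu_{N-1})$ into itself with trace $\lambda_0+\lambda_{N-1}-\xi=0$. Its eigenvalues on this plane are therefore $\pm t$ for some $t\geq0$. Being Hermitian, $\mR$ multiplies the length of every vector in the plane by $t$. The unit vector $\vx=\beta\vu_0-\alpha\vu_{N-1}$ is orthogonal to $\vb$, so \eqref{eqKey} gives
\begin{equation}\label{eqt}
t^2=\|\mR\vx\|^2=\|\mA\vx\|^2=\beta^2\lambda_0^2+\alpha^2\lambda_{N-1}^2.
\end{equation}
Since $\lambda_{N-1}\leq\lambda_1\leq\lambda_0$, the weights $\alpha^2,\beta^2$ can be chosen so that $t=\lambda_1$. The singular values of $\mR$ are $t,t,\lambda_1,\dots,\lambda_{N-2}$, and so $\kappa(\mR)=\lambda_1/\lambda_{N-2}$.
\end{IEEEproof}

\section{Exact Parameter Selection for SR-$1$R}\label{secIV}
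The proof of \eqref{eqMain} is now complete. This section records what it implies for the choice of $(\xi,\vb)$. The extreme eigenpairs are assumed to be known exactly, and the error of estimating them by power iteration is not studied.

\subsection{A Closed-Form Optimum}
Any $t\in[\lambda_{N-2},\lambda_1]$ works in the last step of the proof, in particular the mean of $\lambda_1,\dots,\lambda_{N-2}$. If $\lambda_0>\lambda_{N-1}$, an optimal pair is therefore given by \eqref{eqb} with $\xi=\lambda_0+\lambda_{N-1}$ and
\begin{equation}\label{eqClosed}
\beta^2=\frac{t^2-\lambda_{N-1}^2}{\lambda_0^2-\lambda_{N-1}^2},\qquad
t=\frac{\mathrm{trace}(\mA)-\xi}{N-2}.
\end{equation}
If $\lambda_0=\lambda_{N-1}$, every $\beta\in[0,1]$ is optimal for this $\xi$. Like the rule in \cite{WMT}, \eqref{eqClosed} uses only the trace and the extreme eigenpairs. It does not need the assumption $\lambda_0,\lambda_1\gg\lambda_{N-2}$ made there.

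\subsection{An Exact Optimality Test}
Other values of $\xi$ reduce to the zero-trace case by a shift.

\begin{thm}\label{thm3}
Let $\vb$ have the form \eqref{eqb}, let $\xi\in\mathbb{R}$, and put
\begin{equation}\label{eqmr}
\begin{aligned}
m&\triangleq(\lambda_0+\lambda_{N-1}-\xi)/2,\\
r&\triangleq\sqrt{\beta^2(\lambda_0-m)^2+\alpha^2(\lambda_{N-1}-m)^2}.
\end{aligned}
\end{equation}
Then $\mR$ has eigenvalues $\lambda_1,\dots,\lambda_{N-2}$ and $m\pm r$. The pair $(\xi,\vb)$ attains \eqref{eqMain} if and only if both $|m+r|$ and $|m-r|$ lie in $[\lambda_{N-2},\lambda_1]$. For $\xi=\lambda_0$, this is equivalent to
\begin{equation}\label{eqExact}
\begin{aligned}
\lambda_{N-2}(\lambda_{N-2}+\lambda_{N-1})
&\leq\beta^2\lambda_0(\lambda_0-\lambda_{N-1})\\
&\leq\lambda_1(\lambda_1-\lambda_{N-1}),
\end{aligned}
\end{equation}
and it holds in particular when
\begin{equation}\label{eqWindow}
\lambda_{N-2}+\lambda_{N-1}\leq\beta\lambda_0\leq\lambda_1-\lambda_{N-1}.
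\end{equation}
\end{thm}

\begin{IEEEproof}
The extreme eigenvalues of $\mA-m\mI$ sum to $\xi$. The derivation of \eqref{eqt} did not use positivity, so it shows that $\mR-m\mI$ has eigenvalues $\pm r$ on $\Span(\vu_0,\vu_{N-1})$. This gives the spectrum. As $\lambda_1$ and $\lambda_{N-2}$ are singular values of $\mR$, the pair is optimal exactly when no singular value lies outside $[\lambda_{N-2},\lambda_1]$.

For $\xi=\lambda_0$, one has $m=\lambda_{N-1}/2$ and
\[
r^2-m^2=\beta^2\lambda_0(\lambda_0-\lambda_{N-1})\geq0.
\]
The test thus reads $\lambda_{N-2}+m\leq r\leq\lambda_1-m$. All three terms are positive, so squaring and subtracting $m^2$ gives \eqref{eqExact}. Finally, $r$ is the length of $(\beta\lambda_0,0)+m(-\beta,\alpha)$, so $|r-\beta\lambda_0|\leq m$. Hence \eqref{eqWindow} implies the test.
\end{IEEEproof}

{\em Theorem~\ref{thm3}} corrects two statements in \cite{WMT}. Neither correction affects \eqref{eqMain}.

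\subsubsection{The conditions of \cite[Theorem~2]{WMT}}
These are $\xi>\lambda_{N-2}+\lambda_{N-1}$ and
\[
\beta^2>\frac{\lambda_1-\lambda_{N-1}}{\lambda_0-\lambda_{N-1}}
\left(\frac{\lambda_1-\lambda_0}{\lambda_{N-2}+\lambda_{N-1}}+1\right).
\]
They do not imply optimality, even if one of the two new eigenvalues is also required to equal $\lambda_1$, as in their derivation. For $\mA=\mathrm{diag}(5,3,2,1)$ they read $\xi>3$ and $\beta^2>1/6$. The choice $\xi=4$, $\beta=1/2$ gives $m=1$ and $r=2$. Then $\mR$ has eigenvalues $3,3,2,-1$ and $\kappa(\mR)=3$, whereas the optimum is $3/2$.

\subsubsection{The condition of \cite[Theorem~3]{WMT}}
For $\xi=\lambda_0$, the range $\lambda_{N-2}\ll\beta\lambda_0<\lambda_1$ is obtained there by neglecting $\lambda_{N-1}$. Condition \eqref{eqWindow} is a rigorous form of it. Some margin at the upper end is necessary when $\lambda_0>\lambda_1$, because \eqref{eqExact} fails once $\beta\lambda_0$ is sufficiently close to $\lambda_1$.

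\section{Conclusion}
For positive definite matrices of size $N\geq3$, the optimal SR-$1$R condition number $\lambda_1/\lambda_{N-2}$ follows from applying the identity $\mR\vx=\mA\vx$, valid for $\vx\perp\vb$, in three planes. The planes of the first two and the last two eigenvectors give the lower bound. The plane of the first and last eigenvectors gives attainment, once $\xi$ has cancelled the trace on it.

\appendix[The Same Proof for Rank-$K$ Regularization]
The appendix of \cite{WMT} leaves the optimal rank-$K$ design undetermined. For $K\geq1$ and $N\geq2K+1$, the proof of {\em Theorem~\ref{thm2}} recovers the known value (cf.\ \cite{GV,XWang})
\begin{equation}
\min_{\mE=\mE^H,~\mathrm{rank}(\mE)\leq K}\kappa(\mA-\mE)=\frac{\lambda_K}{\lambda_{N-K-1}}.
\end{equation}

The kernel of $\mE$ contains a unit vector in each subspace of dimension $K+1$. Such a vector in $\Span(\vu_0,\dots,\vu_K)$ is mapped by $\mA-\mE$ to a vector of length at least $\lambda_K$. One in $\Span(\vu_{N-K-1},\dots,\vu_{N-1})$ is mapped to a vector of length at most $\lambda_{N-K-1}$. This proves the lower bound.

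For attainment, apply the zero-trace construction in each of the mutually orthogonal planes $\Span(\vu_k,\vu_{N-1-k})$, $0\leq k<K$, with weight $\lambda_k+\lambda_{N-1-k}$. The value $t=\lambda_K$ is available in each plane because $\lambda_{N-1-k}\leq\lambda_K\leq\lambda_k$. Let $\mE$ be the sum of these $K$ rank-$1$ terms. The singular values of $\mA-\mE$ are then $\lambda_K,\dots,\lambda_{N-K-1}$, together with $2K$ further copies of $\lambda_K$.

\end{document}
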